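\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathbf g}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Complexity of a Cascadic Multigrid Method on Standard Adaptive Meshes for the Laplace Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascadic multigrid method is analyzed on the meshes generated by the standard adaptive loop: residual indicators of the computed iterate, D\"orfler marking of the largest indicators, and newest vertex bisection. No additional refinement is made and no grading is assumed. The only solvers are a smoother, such as the diagonally scaled conjugate gradient iteration, and a correction in a fixed coarse space. For a simple Dirichlet eigenvalue of the Laplacian on any Lipschitz polygon or polyhedron, the method with linear elements reaches the optimal errors $O(N^{-1/d})$ for the eigenfunction in the energy norm and $O(N^{-2/d})$ for the eigenvalue in $O(N)$ operations. The marking parameter and the coarse mesh size must be small enough, and the number of smoothing steps on the last level large enough, depending on the eigenfunction but not on $N$. The corresponding result holds for the Poisson equation if the square of the load is a doubling weight.
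\end{abstract}

\section{Introduction}

A cascadic multigrid method visits each mesh of a nested sequence once, from coarse to fine, and applies only a smoother there. Deuflhard \cite{Deuflhard} proposed it for adaptive finite element computations and observed that it works without a multilevel preconditioner. Its optimal complexity was proved for quasi-uniform meshes by Shaidurov \cite{Shaidurov} and by Bornemann and Deuflhard \cite{BD}, and for planar meshes graded a priori towards the corners by Shaidurov and Tobiska \cite{ST}. Han and Xie \cite{HanXie} carried the method over to eigenvalue problems by means of the multilevel correction scheme \cite{LinXie}, for uniformly refined meshes of convex domains.

For adaptive meshes, the analysis in \cite{BD} is conditional. A diagonally scaled smoother is effective on $v$ when $\|h^{-1}v\|_{L^2}$ is small, where $h$ is the \emph{local} mesh size. The required bound for the difference of consecutive Galerkin solutions is taken there as a hypothesis. The usual duality argument does not give it, since an error created in a coarse part of the mesh can pollute a fine part, where the smoother hardly reduces it. The theory of adaptive methods with optimal cost \cite{CG,GHPS} avoids this difficulty by assuming a solver of optimal complexity, such as a multigrid cycle. The smoothed adaptive methods of \cite{MGH,GGHM} replace some of the solves by smoothing. Their optimal complexity was recently proved in \cite{BLP}, provided that a uniformly contractive solver is called on every $L$-th level for a fixed $L$.

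The aim of this paper is to prove that smoothing and a fixed coarse correction suffice, with no hypothesis on the adaptive meshes and no change to the refinement. We use linear elements for the Dirichlet Laplacian on an arbitrary Lipschitz polygon or polyhedron. We treat simple eigenvalues, and source problems for which $f^2$ is a doubling weight. If the D\"orfler parameter and the coarse mesh size are small and the number of final smoothing steps is large, the method has energy error $O(N^{-1/d})$ and total work $O(N)$ (Theorems \ref{thm:main} and \ref{thm:work}). The three thresholds depend on the solution but not on $N$.

The proof uses the solution and the marking rule in place of a mesh condition. For a mesh with $N$ elements, $\|h^{-1}\|_{L^d}=N^{1/d}$. It is therefore enough to control the Galerkin error in $L^{2d/(d-2)}$, up to a part of small energy, and this is possible if the local errors are evenly distributed. We show that they are, in three steps. A doubling property of the solution gives local error estimates on arbitrary bisection meshes. Next, one dual solution is used on many consecutive levels to show that large local errors cannot escape the marking. Finally, a comparison with a much earlier level prevents the algebraic errors from amplifying themselves through the marking.

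Section 2 collects notation and known results. Section 3 contains the local error estimates, and Section 4 studies the distribution of the errors. The cascadic method is defined and analyzed in Section 5, and the last section discusses the restrictions.

\section{Adaptive finite element method for eigenvalue problem}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. Put $V=H_0^1(\Omega)$, $a(v,w)=(\nabla v,\nabla w)$ and $b(v,w)=(v,w)$, with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. We write $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm and $|\cdot|_r$ for the $\ell^r$ norm of a vector. Functions on $\Omega$ are extended by zero. We consider two problems for $u\in V$.
\begin{itemize}
\item[(E)] $a(u,v)=\lambda b(u,v)$ for all $v\in V$ and $\|u\|_b=1$, where $\lambda$ is a fixed simple eigenvalue. We put $f=\lambda u$.
\item[(S)] $a(u,v)=b(f,v)$ for all $v\in V$, where $0\ne f\in L^2(\Omega)$ and
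\begin{equation}\label{eq:fdoubling}
\|f\|_{B(x,2r)}\le C\|f\|_{B(x,r)}\qquad\forall x\in\overline\Omega,\ r>0.
\end{equation}
\end{itemize}
Condition \eqref{eq:fdoubling} holds, for example, for polynomials and whenever $|f|$ lies between two positive constants.

Fix a triangulation $\T_{\rm in}$ that satisfies the matching condition of \cite{Stevenson}. The coarse mesh $\T_0$ is a uniform bisection refinement of $\T_{\rm in}$. A \emph{mesh} is any conforming refinement of $\T_0$ by newest vertex bisection. For $T\in\T$, let $h_T=|T|^{1/d}$ and let $\omega_T$ be the union of the elements that touch $T$. Put $h_\T|_T=h_T$ and $H=\max h_{\T_0}\le1$. Let $V_\T\subset V$ be the linear finite element space, $P_\T$ the Ritz projection and $e_\T=u-P_\T u$.

The constants $C$, and those hidden in $\lesssim$ and $\approx$, depend only on $\T_{\rm in}$, $u$ and the smoother. The constants $C_H$ may also depend on $H$ and on the parameters $\theta$ and $\zeta$ introduced below. We fix the exponents
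\[
q=12\ \ (d=2),\qquad q=\tfrac{42}{11}\ \ (d=3),\qquad \tfrac1p+\tfrac1q=1,\qquad s=d\big(\tfrac1p-\tfrac12\big).
\]
Thus $s=5/6$ or $s=5/7$, and $sp<1$ in both cases. In particular, extension by zero is bounded on $W^{s,p}(\Omega)$.

Define $\mathcal K\varphi$ and $\mathcal Z\g$ in $V$ by $a(\mathcal K\varphi,v)=b(\varphi,v)$ and $a(\mathcal Z\g,v)=(\g,\nabla v)$ for all $v\in V$.

\begin{lemma}\label{lem:reg}
{\rm(i) (\cite{Grisvard,Dauge})} For $z\in V$, $\|D^2z\|_{L^r(\Omega)}\le C_r\|\Delta z\|_{L^r(\Omega)}$ if $d=2$ and $1<r\le4/3$, or if $d=3$ and $6/5\le r\le4/3$.

{\rm(ii) (\cite[Theorems 1.1 and 1.3]{JK} and interpolation)} The map $\g\mapsto\nabla\mathcal Z\g$ is bounded on $L^r(\Omega)^d$ for $3/2\le r\le3$, and on $W^{s,p}(\Omega)^d$. Moreover, $|\nabla z|_{H^{1/4}(\Omega)}\lesssim\|z\|_a^{3/4}\|\Delta z\|_b^{1/4}$ for $z\in V$.
\end{lemma}

Let $I=I_\T$ be the Scott--Zhang projection \cite{SZ} on $H^1(\Omega)$ that uses elements at the interior nodes and boundary faces at the boundary nodes. It maps $V$ onto $V_\T$, it is locally stable in every $W^{1,r}$ seminorm, and it is locally $L^2$ stable on $V$. With $\osc(v,\omega)=\inf_{c\in\R^d}\|\nabla v-c\|_\omega$ and $2d/(d+2)\le r\le2$,
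\begin{equation}\label{eq:SZ}
\|\nabla(v-Iv)\|_T\lesssim\osc(v,\omega_T)\lesssim
\min\Big\{h_T^{1+\frac d2-\frac dr}\|D^2v\|_{L^r(\omega_T)},\ h_T^{\frac14}|\nabla v|_{H^{1/4}(\omega_T)}\Big\}.
\end{equation}

For $g\in L^2(\Omega)$ and $v\in V_\T$, let $\eta_\T(g,v)$ be the vector with the entries
\[
\big(h_T^2\|g\|_T^2+h_T\|[\partial_nv]\|_{\partial T\cap\Omega}^2\big)^{1/2},\qquad T\in\T,
\]
and put $\eta_\T=\eta_\T(f,P_\T u)$. The following estimates are standard \cite{Verfurth,CFPP}:
\begin{gather}
a(e_\T,z)\lesssim\sum_{T\in\T}\eta_\T(T)\osc(z,\omega_T)\qquad\forall z\in V,\label{eq:rel}\\
\eta_\T(T)\lesssim\|\nabla e_\T\|_{\omega_T}+h_T\|f\|_{\omega_T},\label{eq:eff}\\
|\eta_\T(g,v)-\eta_\T(g',v')|_2\lesssim\|v-v'\|_a+\|g-g'\|_b.\label{eq:stab}
\end{gather}
In the analysis we also use the vector $G_\T$ of a priori indicators
\[
G_T=\big(h_T^{2\kappa}\|D^2u\|_{L^{4/3}(T)}^2+h_T^2\|f\|_T^2\big)^{1/2},\qquad\kappa=1-d/4.
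\]
By \eqref{eq:SZ} and \eqref{eq:eff}, $|\eta_\T|_2\lesssim|G_\T|_2\lesssim H^\kappa$. For nonoverlapping descendants $T'$ of $T$ that are at least $L\ge0$ generations below $T$,
\begin{equation}\label{eq:decay}
\sum_{T'}G_{T'}^2\le2^{-2\kappa L/d}G_T^2.
\end{equation}

The meshes are generated in the usual way, with a parameter $\theta\in(0,1)$.

\begin{algorithm}\label{alg:refine}
One Refinement Step
\begin{enumerate}
\item Given nonnegative indicators $\widetilde\eta_k$ on $\T_k$, put elements into $\M_k$ in the order of decreasing indicators until $|\widetilde\eta_k1_{\M_k}|_2^2\ge\theta|\widetilde\eta_k|_2^2$.
\item Let $\T_{k+1}$ be the coarsest conforming refinement of $\T_k$ in which all elements of $\M_k$ are bisected.
\end{enumerate}
\end{algorithm}

We write $V_k,P_k,e_k,\eta_k$ for the objects on $\T_k$, and
\[
u_k=P_ku,\qquad N_k=\#\T_k,\qquad h_k=N_k^{-1/d}.
\]
We always take $H$ so small that $\theta N_0\ge1$. Then $\#\M_k\le2\theta N_k$. Each element is bisected a bounded number of times in one step \cite{GSS}, so $N_{k+1}\lesssim N_k$. Since $N_0+\sum_{j<k}\#\M_j\le N_k$, the closure estimate \cite{BDD,Stevenson} gives
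\begin{equation}\label{eq:BDD}
N_l\le C_B\Big(N_k+\sum_{k\le j<l}\#\M_j\Big),\qquad k\le l,
\end{equation}
where $C_B\ge1$ depends only on $\T_{\rm in}$. H\"older's inequality shows that
\begin{equation}\label{eq:lower}
|\eta_k|_2\ge\|h_{\T_k}f\|_b\ge h_k\|f\|_{L^{2d/(d+2)}}\gtrsim h_k.
\end{equation}

\begin{lemma}\label{lem:afem}
For every sufficiently small $\theta$ there is $\beta>1$, independent of $H$, with the following property. If
\begin{equation}\label{eq:pert1}
|\widetilde\eta_k-\eta_k|_2\le\tfrac14\sqrt\theta\,|\eta_k|_2\qquad\text{for }k<n,
\end{equation}
then $\|e_k\|_a\lesssim|\eta_k|_2\le C_Hh_k$ and $h_k\le C_H\beta^{-(k-j)}h_j$ for $j\le k\le n$.
\end{lemma}

\begin{proof}
This is the standard theory of \cite[Section 4]{CFPP}. In a generation of size $h$, at most $C\min\{h^{-d},(h^\kappa/\epsilon)^{4/3}+(h/\epsilon)^2\}$ simplices have $G_T>\epsilon$. The sum over the generations is $O(\epsilon^{-2d/(d+2)})$. Bisecting these simplices shows that the estimator can attain the rate $1/d$.

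By \eqref{eq:pert1}, $\M_k$ satisfies the D\"orfler criterion for $\eta_k$ with parameter $\theta/4$. This implies $|\eta_k|_2\le C_H\beta^{-(k-j)}|\eta_j|_2$ \cite[Theorem 4.1]{CFPP}. For small $\theta$, some set of at most $C_H|\eta_k|_2^{-d}$ elements satisfies the criterion for $\eta_k$ with parameter $4\theta$ \cite[Lemma 4.14]{CFPP}. By \eqref{eq:pert1} it satisfies the criterion for $\widetilde\eta_k$ with parameter $\theta$, so $\#\M_k\le C_H|\eta_k|_2^{-d}$. Now \eqref{eq:BDD} gives $N_k\le C_H|\eta_k|_2^{-d}$, and \eqref{eq:lower} completes the proof.
\end{proof}

\section{Local error estimates on bisection meshes}

The results of this section hold for all meshes. For $x\in\overline\Omega$ and $r>0$, define
\[
F(x,r)=r\|f\|_{B(x,r)},\qquad G(x,r)=r^\kappa\|D^2u\|_{L^{4/3}(B(x,r)\cap\Omega)}+F(x,r).
\]
The first result is proved by convexity arguments of the kind used in unique continuation \cite{GL} and in three-annulus lemmas \cite{Simon}.

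\begin{theorem}\label{thm:doubling}
In both cases {\rm(E)} and {\rm(S)}, $G(x,2r)\lesssim G(x,r)$ for all $x\in\overline\Omega$ and $r>0$.
\end{theorem}

\begin{proof}
Let $\Gamma_x$ be the tangent cone of $\Omega$ at $x$. There are finitely many such cones, and they are connected. Call $B(x,r)$ \emph{conical} if $\Omega$ and $x+\Gamma_x$ agree in it, $r\le1$, and, in case (E), $\lambda r^2\le1$. Let $\Sigma_j$ be the union of the closed $j$-dimensional faces of $\T_{\rm in}$. Put $\delta_0(x)=1$ and $\delta_j(x)=\min\{1,\dist(x,\Sigma_{j-1})\}$. There is $c_0\in(0,1)$ such that $B(x,c_0\delta_j(x))$ is conical for $x\in\Sigma_j$.

\emph{Step 1. Reduction to conical balls.} Let $\Theta$ be $F$ or $G$. It is continuous and increases with the ball. It is positive, by \eqref{eq:fdoubling} or by the analyticity of $u$. We claim that $\Theta$ is doubling if the following two statements hold for all $D$ and all $c\in(0,1/2)$, with some $D'=D'(D,c)$.
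\begin{itemize}
\item[(a)] If $B(x,r)$ is conical and $\Theta(x,r)\le D\Theta(x,r/4)$, then $\Theta(x,2\varrho)\le D'\Theta(x,\varrho)$ for $\varrho\le r/2$.
\item[(b)] If $B(y,2r)$ is conical and $\Theta(y,2r)\le D\Theta(y,r/2)$, then $\Theta(y,2r)\le D'\Theta(x,cr)$ for $x\in\overline\Omega\cap B(y,r/2)$.
\end{itemize}
We prove doubling at the points of $\Sigma_j$ by induction on $j$. Let $x\in\Sigma_j\setminus\Sigma_{j-1}$ and $\delta=\delta_j(x)$. By (a), it suffices to treat radii $\varrho\ge c_0\delta/4$. If $\delta$ exceeds a small fixed number, positivity and continuity suffice. Otherwise let $y$ be a nearest point of $\Sigma_{j-1}$. For $\varrho\ge2\delta$ we have $B(y,\varrho/2)\subset B(x,\varrho)$ and $B(x,2\varrho)\subset B(y,4\varrho)$, so the induction hypothesis applies.

For the remaining radii, start with $r=4\delta$. If $y\in\Sigma_i$ and $B(y,2r)$ is not conical, then $\delta_i(y)<2r/c_0<1$. In that case replace $y$ by a nearest point of $\Sigma_{i-1}$, and $r$ by $(1+8/c_0)r$. After at most $d$ replacements, $B(y,2r)$ is conical, $|x-y|\le r/4$ and $4\delta\le r\lesssim\delta$. The induction hypothesis and (b) give $\Theta(x,4\delta)\le\Theta(y,2r)\lesssim\Theta(x,c_0\delta/4)$. This proves the claim.

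\emph{Step 2. $F$ is doubling.} Only case (E) needs a proof. Let $\varrho^{\gamma_i}\phi_i$, $\gamma_i\ge0$, be the homogeneous harmonic functions on $\Gamma_x$ with zero boundary values, where the $\phi_i$ are orthonormal on the spherical section. In a conical ball,
\[
u=\sum_ic_i\varrho^{1-d/2}J_{\gamma_i+d/2-1}(\sqrt\lambda\varrho)\phi_i.
\]
On $(0,1]$, a Bessel function of nonnegative order lies between $3/4$ and $1$ times the first term of its series. Hence $F(x,\varrho)^2$ is equivalent to a sum of powers of $\varrho$ with nonnegative coefficients. The logarithm of such a sum is convex in $\log\varrho$, which gives (a).

Suppose that (b) fails. After rescaling and normalizing, we obtain functions $v_n$ on a fixed set $\Gamma\cap B(0,2)$ that vanish on $\partial\Gamma$ and satisfy $-\Delta v_n=\lambda_nv_n$ with $0\le\lambda_n\le1$. Moreover,
\[
\|v_n\|_{B(0,2)}=1,\qquad\inf_n\|v_n\|_{B(0,1/2)}>0,\qquad\|v_n\|_{B(x_n,c)}\to0.
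\]
By Caccioppoli's inequality, a subsequence converges in $L^2(\Gamma\cap B(0,1))$. The limit is analytic and nonzero but vanishes on an open set, which is impossible.

\emph{Step 3. $G$ is doubling.} Let $D_0$ satisfy $F(x,2\varrho)^2\le D_0F(x,\varrho)^2$. For a conical ball, whose center we suppress, put
\[
W(\varrho)=\varrho^{-1}\inf_\ell\|u-\ell\|_{B(x,\varrho)\cap\Omega},
\]
where $\ell$ ranges over the affine functions that vanish on $x+\partial\Gamma_x$. If the balls involved are conical, then
\begin{equation}\label{eq:WG}
W(\varrho)\lesssim G(\varrho),\qquad G(\varrho)\lesssim W(2\varrho)+F(2\varrho).
\end{equation}
The first estimate is the Bramble--Hilbert lemma with boundary conditions. The second follows from Caccioppoli's inequality for $u-\ell$ and from Lemma \ref{lem:reg}(i), applied to $u-\ell$ times a cutoff function.

To prove (a), let $4\varrho\le r$ and let $v$ be the harmonic function in $B(x,4\varrho)\cap\Omega$ with the boundary values of $u$. Then $\|u-v\|_{B(x,4\varrho)\cap\Omega}\lesssim\varrho F(4\varrho)$. The admissible $\ell$ are spanned by some of the functions $\varrho^{\gamma_i}\phi_i$, for a suitable choice of the $\phi_i$. So the analogue $W_v$ of $W$ has the form $W_v(\tau)^2=\sum_ib_i\tau^{\mu_i}$, with $b_i\ge0$ and $\mu_i=2\gamma_i+d-2$.

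Take $K\ge3D_0$ outside the discrete set of all numbers $2^{\mu_i}$, for all cones. Then $K2^{-\mu_i}+K^{-1}2^{\mu_i}\ge2+\epsilon$ for some $\epsilon>0$. Therefore
\[
(2+\epsilon)W_v(2\varrho)^2\le KW_v(\varrho)^2+K^{-1}W_v(4\varrho)^2.
\]
Returning to $u$ with Young's inequality, we get
\[
2W(2\varrho)^2\le KW(\varrho)^2+K^{-1}W(4\varrho)^2+C_KF(4\varrho)^2.
\]
Put $M=\max\{1,C_KD_0\}$ and $\Psi=W^2+MF^2$. Since
\[
C_KF(4\varrho)^2+2MF(2\varrho)^2\le3MF(2\varrho)^2\le KMF(\varrho)^2,
\]
we have $2\Psi(2\varrho)\le K\Psi(\varrho)+K^{-1}\Psi(4\varrho)$. Thus $\Psi(4\varrho)\le K\Psi(2\varrho)$ implies $\Psi(2\varrho)\le K\Psi(\varrho)$.

The hypothesis of (a) and \eqref{eq:WG} give $\Psi(r)\le(CD^2+D_0)\Psi(r/2)$, with $C$ independent of $M$. We choose $K\ge CD^2+3D_0$. By induction, $\Psi(2^{-i}r)\le K\Psi(2^{-i-1}r)$ for all $i\ge0$, and \eqref{eq:WG} yields (a).

If (b) fails, rescale to $y=0$ and $r=1$, and normalize so that $G(0,2)=1$ and $G(x_n,c)\to0$. Since $F$ is doubling, $F(0,2)\to0$. After subtraction of admissible affine functions, the rescaled solutions are bounded in $W^{2,4/3}(\Gamma\cap B(0,2))$. A subsequence converges weakly there, and strongly in $L^2$, to a harmonic function that vanishes on $\partial\Gamma$. Its Hessian vanishes on an open set, so it is an admissible affine function. Hence $W(1)\to0$, and $G(0,1/2)\to0$ by \eqref{eq:WG}. This contradicts $G(0,1/2)\ge1/D$.
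\end{proof}

Every element $T$ contains a ball of radius $\approx h_T$. Theorem \ref{thm:doubling} and interior regularity in that ball give, for $x\in T$ and each fixed $\Lambda$,
\begin{equation}\label{eq:nondeg}
G(x,\Lambda h_T)\le C_\Lambda G_T,\qquad G_T\lesssim w_T+h_T\|f\|_T.
\end{equation}
Here $w_T=h_T^{-1}\|u-\Pi_Tu\|_T$, and $\Pi_T$ is the $L^2(T)$ projection onto affine functions. Since $w_T\lesssim\|\nabla e_\T\|_T$, it follows that
\begin{equation}\label{eq:Geta}
|G_\T|_2\lesssim|\eta_\T|_2.
\end{equation}

The algebraic errors will be controlled only in $\ell^2$. For this reason we measure vectors in the following norm and its dual, with a parameter $t\ge1$:
\[
[x]_t=\inf_{x=x'+x''}\big(|x'|_2+t|x''|_q\big),\qquad[y]_t^*=\max\{|y|_2,\ t^{-1}|y|_p\}.
\]
Note that $|x|_q=[x]_1\le[x]_t\le|x|_2$. No constant below depends on $t$.

We often use the following \emph{grouping rule}. Suppose that the entries of $y$ are divided into groups, that the $\ell^2$ norm of each group is at most a sum of boundedly many $|x_i|$, and that each $x_i$ is used boundedly many times. Then $[y]_t\lesssim[x]_t$. Indeed, distributing each sum over its group in the proportions of $y$ defines a linear map that is bounded on $\ell^2$ and on $\ell^q$. The same rule holds for $[\cdot]_t^*$ if each group has one entry.

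Let $\varrho:\overline\Omega\to(0,1]$ have Lipschitz constant at most $1/100$. Choose a maximal family of disjoint balls $B(x_i,\varrho_i/4)$, where $\varrho_i=\varrho(x_i)$. The balls $B_i=B(x_i,\varrho_i)$ cover $\overline\Omega$. Each $4B_i$ meets boundedly many $4B_j$, all of comparable radii. We call $\{B_i\}$ the \emph{cover of $\varrho$}.

\begin{lemma}\label{lem:dual}
Let $\g\in H^1(\R^d)^d$ and $z=\mathcal Z\g$. Put
\[
\gamma_i=\|\g\|_{4B_i}+\varrho_i\|\nabla\g\|_{4B_i},\qquad z_i=\varrho_i^{1/4}|\nabla z|_{H^{1/4}(2B_i\cap\Omega)}.
\]
Then $[(z_i)_i]_t^*+[(\osc(z,\omega_T))_{T\in\T}]_t^*\lesssim[\gamma]_t^*$ for every mesh $\T$.
\end{lemma}

\begin{proof}
For $x\in B_i$, split the double integral of the $W^{s,p}$ seminorm according to whether the second point lies in $2B_i$. Since $s=d/p-d/2$, scaling and H\"older's inequality give
\[
\|\g\|_{W^{s,p}(\Omega)}^p\lesssim\sum_i\big(|\g|_{W^{s,p}(2B_i)}^p+\varrho_i^{-sp}\|\g\|_{L^p(B_i)}^p\big)\lesssim|\gamma|_p^p.
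\]
Thus $|\nabla z|_{W^{s,p}(\R^d)}\lesssim|\gamma|_p$ by Lemma \ref{lem:reg}(ii). Clearly also $\|z\|_a\lesssim|\gamma|_2$. The Sobolev--Poincar\'e inequality $\osc(z,\omega)\lesssim|\nabla z|_{W^{s,p}(\omega)}$ is scale invariant and holds on balls and patches. By finite overlap, we obtain the assertion for $\osc(z,\omega_T)$, and also $[o]_t^*\lesssim[\gamma]_t^*$ for $o_i=\osc(z,4B_i)$.

It remains to show that $z_i\lesssim\gamma_i+o_i$. There is an affine $\ell$ with
\[
\varrho_i^{-1}\|z-\ell\|_{4B_i}+\|\nabla(z-\ell)\|_{4B_i}\lesssim o_i.
\]
If $3B_i\not\subset\Omega$, then $z$ vanishes on a fixed fraction of $4B_i$, and we take $\ell=0$. Let $\chi$ be a smooth cutoff function, equal to $1$ on $2B_i$ and supported in $3B_i$. Then $v=\chi(z-\ell)$ belongs to $V$, and $\|v\|_a+\varrho_i\|\Delta v\|_b\lesssim\gamma_i+o_i$. The last estimate of Lemma \ref{lem:reg} finishes the proof.
\end{proof}

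The next proof starts from a local energy estimate as in \cite{NS,DGS}. To absorb the pollution term one usually assumes or enforces mild grading of the mesh, as in \cite{DS}. Here the doubling property takes its place.

\begin{theorem}\label{thm:local}
Let $H$ be sufficiently small. If the mesh $\T'$ equals or refines the mesh $\T$, then
\[
\big[(\|\nabla e_{\T'}\|_T)_{T\in\T}\big]_t\lesssim[G_\T]_t.
\]
\end{theorem}

\begin{proof}
Write $e=e_{\T'}$ and $I=I_{\T'}$. For a large constant $\Lambda$ and $H\le1/\Lambda$, take the cover of
\[
\varrho(x)=\max_{T\in\T}\big(\Lambda h_T-\dist(x,T)/100\big).
\]
A patch of $\T$ or $\T'$ that meets $2B_i$ has diameter at most $C\varrho_i/\Lambda<\varrho_i$. Until $\Lambda$ is fixed, the constants do not depend on it. Put
\[
E_i=\|\nabla e\|_{B_i},\quad\widehat E_i=\|\nabla e\|_{3B_i},\quad G_i=G(x_i,3\varrho_i),\quad w_i=\varrho_i^{-1}\|e-\bar e_i\|_{4B_i},
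\]
where $\bar e_i$ is the mean over $4B_i$. By grouping, $[\widehat E]_t\lesssim[E]_t$.

Let $c=\bar e_i$ if $2B_i\subset\Omega$, and $c=0$ otherwise. In the second case $e$ vanishes on a fixed fraction of $4B_i$. So in both cases $\|e-c\|_{4B_i}\lesssim\varrho_iw_i$. Let $\chi\ge0$ be a cutoff function, equal to $1$ on $B_i$ and supported in $2B_i$, and put $\varphi=\chi(e-c)\in V$. On a patch $\omega_T$ of $\T'$, write $\varphi=\bar\chi(e-c)+(\chi-\bar\chi)(e-c)$, where $\bar\chi$ is a value of $\chi$ on $T$. Since $(1-I)(e-c)=u-Iu$,
\[
\|\nabla(\varphi-I\varphi)\|_T\lesssim\|\nabla(u-Iu)\|_T+\Lambda^{-1}\|\nabla e\|_{\omega_T}+\varrho_i^{-1}\|e-c\|_{\omega_T}.
\]
Only patches inside $3B_i$ contribute. Galerkin orthogonality and \eqref{eq:SZ} give
\[
E_i^2\le a(e,\varphi-I\varphi)-\int_\Omega(e-c)\nabla e\cdot\nabla\chi\lesssim\widehat E_i\big(G_i+\Lambda^{-1}\widehat E_i+w_i\big).
\]
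By Young's inequality,
\begin{equation}\label{eq:loc1}
[E]_t\lesssim[(G_i)_i]_t+\Lambda^{-1}[E]_t+[w]_t.
\end{equation}

Solving a divergence equation in $4B_i$, we find $\g_i\in H_0^1(4B_i)^d$ with $(\g_i,\nabla e)=w_i$ and $\|\g_i\|_{4B_i}+\varrho_i\|\nabla\g_i\|_{4B_i}\lesssim1$. For $[y]_t^*\le1$, let $z=\mathcal Z(\sum_iy_i\g_i)$. By \eqref{eq:SZ} and Lemma \ref{lem:dual},
\[
\sum_iy_iw_i=a(e,z-Iz)\lesssim\Lambda^{-1/4}\sum_i\widehat E_iz_i\lesssim\Lambda^{-1/4}[E]_t.
\]
Hence $[w]_t\lesssim\Lambda^{-1/4}[E]_t$. We now fix $\Lambda$ so large that \eqref{eq:loc1} gives $[E]_t\lesssim[(G_i)_i]_t$.

Group the indices $i$ according to an element $T\in\T$ that attains the maximum in $\varrho(x_i)$. The balls $3B_i$ of one group have finite overlap, radii at most $3\Lambda h_T$, and distance at most $100\Lambda h_T$ from $T$. By \eqref{eq:nondeg}, the sum of $G_i^2$ over the group is $\lesssim G_T^2$. So $[(G_i)_i]_t\lesssim[G_\T]_t$. Finally, grouping the elements of $\T$ according to a ball $B_i$ that they meet bounds the left side of the theorem by $C[\widehat E]_t$.
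\end{proof}

In two dimensions we also need a discrete estimate of Meyers type. We derive it from the projection identity of Kerzman and Stein \cite{KS}.

\begin{lemma}\label{lem:meyers}
There is $r_0\in(2,8/3]$ such that the orthogonal projection $\mathbf P$ of $L^2(\Omega)^d$ onto $\nabla V_\T$ is bounded on $L^{r_0}(\Omega)^d$, uniformly in $\T$.
\end{lemma}

\begin{proof}
The operator $Q=\nabla I\mathcal Z$ is a projection onto $\nabla V_\T$. By Lemma \ref{lem:reg}(ii), $Q$ and $Q^*$ are uniformly bounded on $L^r$ for $3/2\le r\le3$. The operator $A=Q+Q^*-1$ satisfies $\mathbf PA=Q$ and $A^2=1+(Q-Q^*)^*(Q-Q^*)$. Thus $1\le A^2\le C_2$ on $L^2$. The operator $1-A^2/C_2$ has norm at most $1-1/C_2$ on $L^2$ and at most $C$ on $L^3$. By the Riesz--Thorin theorem, its norm on $L^{r_0}$ is uniformly less than $1$ for some $r_0>2$. Hence $\mathbf P=QA(A^2)^{-1}$ is bounded there.
\end{proof}

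\section{Distribution of the errors under D\"orfler marking}

We return to the meshes of Algorithm \ref{alg:refine}, with $H$ as in Theorem \ref{thm:local}. Put
\[
X_k=[G_{\T_k}]_t,\qquad Y_k=|G_{\T_k}|_q\le X_k.
\]
Both sequences are nonincreasing by \eqref{eq:decay}. We first estimate the elements that survive many steps.

\begin{lemma}\label{lem:survive}
Let $\mathcal J\subset\{k,\dots,l-1\}$ have $\nu\ge1$ members, and let $\mathcal U=\T_k\cap\T_l$. Then
\[
[G_{\T_k}1_{\mathcal U}]_t\lesssim\nu^{-1/2}X_k+\max_{j\in\mathcal J}\,[\eta_j1_{\T_j\setminus\M_j}]_t.
\]
\end{lemma}

\begin{proof}
For $j\in\mathcal J$ we have $\mathcal U\subset\T_j\setminus\M_j$ and $h_T\|f\|_T\le\eta_j(T)$. By \eqref{eq:nondeg}, it suffices to bound $\sum_{T\in\mathcal U}y_Tw_T$ when $[y]_t^*\le1$.

For $T\in\mathcal U$, choose $\g_T\in H_0^1(T)^d$ with
\[
-\operatorname{div}\g_T=\frac{u-\Pi_Tu}{h_T\|u-\Pi_Tu\|_T},\qquad\|\g_T\|_T+h_T\|\nabla\g_T\|_T\lesssim1,
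\]
and $\g_T=0$ if $w_T=0$. Each $u_j$, $j\in\mathcal J$, is affine on $T$, so $(\g_T,\nabla e_j)=w_T$. The function $z=\mathcal Z(\sum_Ty_T\g_T)$ does not depend on $j$, and \eqref{eq:rel} gives
\begin{equation}\label{eq:onedual}
\sum_{T\in\mathcal U}y_Tw_T=a(e_j,z)\lesssim\sum_{T\in\T_j}\eta_j(T)o_j(T)\qquad\text{for every }j\in\mathcal J.
\end{equation}
Here $o_j(T)=\osc(z,\omega_T)$, with the patch taken in $\T_j$.

Use the cover of $\varrho(x)=\frac1{100}\min_{S\in\T_k}(h_S+\dist(x,S))$. By shape regularity, $\varrho\approx h_{\T_k}$. Lemma \ref{lem:dual} gives $[(z_i)_i]_t^*+[o_j]_t^*\lesssim1$. So the unmarked elements contribute at most $C[\eta_j1_{\T_j\setminus\M_j}]_t$ to \eqref{eq:onedual}.

For the marked elements, define for $S\in\T_k$
\[
A_j(S)^2=\sum_{T\in\M_j,\,T\subset S}\eta_j(T)^2,\qquad O_j(S)^2=\sum_{T\in\M_j,\,T\subset S}o_j(T)^2.
\]
Their contribution is at most $[A_j]_t[O_j]_t^*$. By \eqref{eq:eff} and Theorem \ref{thm:local}, $[A_j]_t\lesssim X_k$.

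No simplex is marked twice. Fix a small constant $c$. Boundedly many $T\subset S$ have $h_T\ge ch_S$, and for these $o_j(T)\le o_k(S)$. For the others, $\omega_T\subset2B_i$ for some $B_i$ that meets $S$. Patches of distinct simplices of one generation have finite overlap. By \eqref{eq:SZ}, a generation of size $h$ therefore contributes at most $C(h/h_S)^{1/2}z_i^2$ for each such ball. Summing over the generations gives
\[
\sum_{j\in\mathcal J}O_j(S)^2\lesssim\widehat z(S)^2,\qquad\widehat z(S)=o_k(S)+\sum_{B_i\cap S\ne\emptyset}z_i,\qquad[\widehat z\,]_t^*\lesssim1.
\]
For $r=2$ and $r=p$, Jensen's inequality yields $\nu^{-1}\sum_{j}|O_j|_r^r\lesssim\nu^{-r/2}|\widehat z|_r^r$. Thus the mean of $[O_j]_t^*$ over $\mathcal J$ is $\lesssim\nu^{-1/2}$. We use \eqref{eq:onedual} with an index $j$ that minimizes $[O_j]_t^*$.
\end{proof}

If $N_k$ equal numbers have $\ell^2$ norm $h_k$, their $\ell^q$ norm is $h_k^{1+s}$. The next theorem shows that the local errors have this size, up to the perturbation of the indicators.

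\begin{theorem}\label{thm:equi}
There are $\theta_0,c_1>0$, depending only on $\T_{\rm in}$ and $u$, with the following property. Let $\theta\le\theta_0$ and $0\le\delta_0\le\dots\le\delta_n$. Assume \eqref{eq:pert1} and
\begin{equation}\label{eq:pert2}
|\widetilde\eta_k-\eta_k|_2\le c_1Y_k+\delta_k\qquad\text{for }k<n.
\end{equation}
Then $X_k\le C_H(t\,h_k^{1+s}+\delta_k)$ for all $k\le n$ and $t\ge1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:afem}, there is $c_H>0$ such that $c_H\sum_{j<l}N_j\le N_l/(4C_B)$ for all $l\le n$. Call step $j$ \emph{large} if $\#\M_j\ge c_HN_j$. The largest indicators are marked, so in a large step every unmarked element satisfies
\[
\widetilde\eta_j(T)\le(\#\M_j)^{-1/2}|\widetilde\eta_j|_2\le C_Hh_jN_j^{-1/2}.
\]
Together with \eqref{eq:pert2}, this gives
\begin{equation}\label{eq:unmarked}
[\eta_j1_{\T_j\setminus\M_j}]_t\le C_Ht\,h_j^{1+s}+c_1X_j+\delta_j.
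\end{equation}

Let $L$ and $\nu$ be integers to be chosen. Suppose that $\{k,\dots,l-1\}$ contains exactly $L\nu$ large steps, and divide it into $L$ consecutive intervals with $\nu$ large steps each. An element of $\T_l$ either lies at least $L$ generations below its ancestor in $\T_k$, or is contained in an element that survives one whole interval. Hence \eqref{eq:decay}, Lemma \ref{lem:survive} and \eqref{eq:unmarked} give
\[
X_l\le C\big(2^{-\kappa L/d}+L\nu^{-1/2}+Lc_1\big)X_k+C_HL\big(t\,h_k^{1+s}+\delta_l\big).
\]
We choose first $L$, and then $\nu$ and $c_1$, so that
\begin{equation}\label{eq:contract}
X_l\le\frac1{4C_B}X_k+C_H\big(t\,h_k^{1+s}+\delta_l\big).
\end{equation}

Now take $\theta_0\le1/(8C_BL\nu)$, small enough also for Lemma \ref{lem:afem}. If $\{k,\dots,l-1\}$ contains at most $L\nu$ large steps, then \eqref{eq:BDD} gives
\[
N_l\le C_BN_k+\tfrac14N_l+2C_B\theta L\nu N_l\le C_BN_k+\tfrac12N_l.
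\]
Since $1+s\le d$, it follows that $h_k^{1+s}\le2C_Bh_l^{1+s}$.

Divide all steps into consecutive blocks with $L\nu$ large steps each, the last one possibly incomplete. The assertion is trivial for $k=0$. By \eqref{eq:contract} and the last inequality, it follows inductively at the beginning of every block. It extends to the whole block because $X_k$ is nonincreasing and $h_k^{1+s}$ changes by at most the factor $2C_B$.
\end{proof}

We now split the Galerkin error into a part of small energy and a part on which a smoother is effective. Put $2^*=6$ for $d=3$ and $2^*=\infty$ for $d=2$.

\begin{lemma}\label{lem:split}
Under the conditions of Theorem \ref{thm:equi}, let $j\le k\le n$ and $M\ge1$. There is $w\in V$ with
\[
\|e_k-w\|_a\le C_H(\delta_j+M^{-5}h_j),\qquad\|w\|_{L^{2^*}}\le C_HM^2h_j^2.
\]
\end{lemma}

\begin{proof}
Put $I=I_{\T_k}$ and $x_T=\|\nabla e_k\|_T+\|\nabla(u-Iu)\|_T$. By \eqref{eq:SZ} and Theorem \ref{thm:local}, $[x]_t\lesssim X_k\le X_j$. Apply Theorem \ref{thm:equi} with $t=\max\{1,\delta_j/h_j^{1+s}\}$. We obtain a splitting $x=x'+x''$ into nonnegative vectors with $|x'|_2\le C_H\delta_j$ and $|x''|_q\le C_Hh_j^{1+s}$; if $t=1$, we take $x'=0$.

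Move to $x'$ all entries of $x''$ that exceed $\tau$, where $\tau=Mh_j^2$ for $d=2$ and $\tau=M^{11/2}h_j^{5/2}$ for $d=3$. They have $\ell^2$ norm at most $\tau^{1-q/2}|x''|_q^{q/2}$. For $d=3$, the remaining entries have $\ell^6$ norm at most $\tau^{1-q/6}|x''|_q^{q/6}$. With our values of $q$, the new splitting satisfies
\[
|x'|_2\le C_H(\delta_j+M^{-5}h_j),\qquad|x''|_\infty\le\tau,\qquad|x''|_6\le C_HM^2h_j^2\ \text{ if }d=3.
\]
Put $\vartheta_T=x_T''/x_T$, with $0/0=0$, and define $e''\in V$ by
\[
a(e'',v)=\sum_{T\in\T_k}\vartheta_T\int_T\nabla e_k\cdot\nabla(v-Iv)\qquad\forall v\in V.
\]
Galerkin orthogonality gives $\|e_k-e''\|_a\lesssim|x'|_2$. By \eqref{eq:SZ} with $r=2d/(d+2)$,
\begin{equation}\label{eq:critical}
|b(e'',\varphi)|\lesssim\sum_{T\in\T_k}x_T''\,\|D^2\mathcal K\varphi\|_{L^{2d/(d+2)}(\omega_T)}.
\end{equation}
For $d=3$, Lemma \ref{lem:reg}(i) gives $\|e''\|_{L^6}\lesssim|x''|_6$, and we take $w=e''$.

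Let $d=2$. Then \eqref{eq:critical} and Lemma \ref{lem:reg}(i) give $\|e''\|_{L^r}\le C_r\tau$ for every $r<\infty$. Let $w$ be the truncation of $e''$ at $\pm M\tau$, so that $\|w\|_{L^\infty}\le M^2h_j^2$. The set $Z=\{|e''|>M\tau\}$ has measure at most $C_rM^{-r}$, and
\[
\|e_k-w\|_a\lesssim|x'|_2+\|\nabla e_k\|_Z.
\]
Put $\mathbf v=\nabla(u-Iu)$ and $\mathbf v''|_T=\vartheta_T\mathbf v$. Then $\nabla e_k=(1-\mathbf P)\mathbf v$ and $\|\mathbf v-\mathbf v''\|_\Omega\le|x'|_2$. The embedding $W^{1,4/3}\subset L^4$ gives $\|\mathbf v\|_{L^4(T)}\lesssim\|D^2u\|_{L^{4/3}(\omega_T)}$. Hence
\[
\|\mathbf v''\|_{L^{8/3}}^{8/3}\le\sum_T\|\mathbf v''\|_T^{4/3}\|\mathbf v''\|_{L^4(T)}^{4/3}\lesssim\tau^{4/3}.
\]
By Lemma \ref{lem:meyers} and H\"older's inequality,
\[
\|\nabla e_k\|_Z\lesssim|x'|_2+|Z|^{1/2-1/r_0}M^{1/2}h_j.
\]
For a sufficiently large fixed $r$, the last term is at most $CM^{-5}h_j$.
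\end{proof}

\section{Cascadic multigrid scheme on adaptive meshes}

Let $w=\mathit{Smooth}(V_k,g,\xi,m)$ denote the result of $m$ smoothing steps, started from $\xi\in V_k$, for the discrete problem with solution $\widehat w=P_k\mathcal Kg$. We assume that one step costs $O(N_k)$ operations, and that there are linear operators $S_k^m$ on $V_k$ with
\begin{equation}\label{eq:smoother}
\begin{gathered}
\|w-\widehat w\|_a\le\|S_k^m(\xi-\widehat w)\|_a,\\
\|S_k^mv\|_a\le\|v\|_a,\qquad\|S_k^mv\|_a\lesssim m^{-\alpha}\|h_{\T_k}^{-1}v\|_b.
\end{gathered}
\end{equation}
The diagonal of the stiffness matrix defines a norm equivalent to $\|h_{\T_k}^{-1}v\|_b$. Hence \eqref{eq:smoother} holds with $\alpha=1$ for the diagonally scaled conjugate gradient iteration, and with $\alpha=1/2$ for the damped Jacobi iteration \cite{BD,Shaidurov}.

In case (E), let $R(v)=a(v,v)/b(v,v)$ and $g(v)=R(v)v$. Let $(\lambda_H,u_H)$ be the Galerkin eigenpair in $V_0$ with the same index as $\lambda$, normalized by $\|u_H\|_b=1$. We choose the sign of $u$ so that $b(u_H,u)\ge0$. Put $V_H^\perp=\{v\in V_0:b(v,u_H)=0\}$. For $w\in V$, define $c(w)\in V_H^\perp$ by
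\begin{equation}\label{eq:coarse}
a(c(w),v)-\lambda_Hb(c(w),v)=R(w)b(w,v)-a(w,v)\qquad\forall v\in V_H^\perp,
\end{equation}
and put $\Phi(w)=(w+c(w))/\|w+c(w)\|_b$. This coarse correction is of the type used by Hackbusch \cite{Hackbusch}. It replaces the small augmented eigenvalue problem of \cite{HanXie,LinXie}. In case (S), put $g(v)=f$, $\Phi(w)=w$ and $u_H=P_0u$, so that there is no coarse correction.

Let $N>N_0$ be the desired number of elements, and put $h_*=N^{-1/d}$. With $\bar m\ge1$, the numbers of smoothing steps are
\begin{equation}\label{eq:mk}
m_k=\big\lceil\bar m\,(h_k/h_*)^{\zeta/\alpha}\big\rceil,\qquad\tfrac75<\zeta<\alpha d.
\end{equation}

\begin{algorithm}\label{alg:cascade}
Adaptive Cascadic Multigrid Method
\begin{enumerate}
\item Put $u^0=\widetilde u^0=u_H$.
\item For $k=0,1,\dots$, as long as $N_k<N$:
\begin{enumerate}
\item Obtain $\T_{k+1}$ from Algorithm \ref{alg:refine} with $\widetilde\eta_k=\eta_{\T_k}(g(u^k),u^k)$.
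\item Compute $\widetilde u^{k+1}=\mathit{Smooth}(V_{k+1},g(u^k),u^k,m_{k+1})$.
\item Put $u^{k+1}=\Phi(\widetilde u^{k+1})$.
\end{enumerate}
\end{enumerate}
The output is the last iterate $u^n$ and, in case {\rm(E)}, $\lambda^n=R(u^n)$.
\end{algorithm}

The mesh grows slowly when $\theta$ is small. We therefore need the coarse correction to be almost nonexpansive.

\begin{lemma}\label{lem:phi}
For each $\epsilon\in(0,1)$ there is a ball $\mathcal B=\{w\in V:\|w-u\|_a\le r_\epsilon\}$ such that, for all sufficiently small $H$ and all $w,w'\in\mathcal B$,
\begin{equation}\label{eq:lip}
\begin{aligned}
\|\Phi(w)-\Phi(w')\|_a&\le(1+\epsilon)\|w-w'\|_a,\\
\|g(\Phi(w))-g(\Phi(w'))\|_b&\le\epsilon\|w-w'\|_a.
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eq:consist}
\|\Phi(u_k)-u_k\|_a+\|g(\Phi(u_k))-f\|_b\lesssim\|e_k\|_b.
\end{equation}
\end{lemma}

\begin{proof}
Only case (E) needs a proof. As $H\to0$, the Galerkin eigenvalues converge, $u_H\to u$ in $V$, and $\|(1-P_0)v\|_b\le o(1)\|v\|_a$ \cite{BO}. Since $\lambda$ is simple, problem \eqref{eq:coarse} is uniformly stable in the energy norm. Thus $\Phi(u)=u$, and the second derivative of $\Phi$ is bounded on a ball around $u$, with radius and bound independent of $H$.

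Let $\|v\|_a\le1$ and write $v=(1-P_0)v+\xi u_H+v^\perp$, where $v^\perp\in V_H^\perp$. We have $R'(u)=0$. So for $\varphi\in V_H^\perp$,
\[
(a-\lambda_Hb)\big(c'(u)v+v^\perp,\varphi\big)=(\lambda-\lambda_H)b(v,\varphi)+\lambda_Hb((1-P_0)v,\varphi).
\]
Hence $v+c'(u)v=(1-P_0)v+\xi u_H+o(1)$. The derivative of the normalization at $u$ is $y\mapsto y-b(y,u)u$. It follows that $\Phi'(u)=1-P_0+o(1)$. On $\mathcal B$ we therefore have $\Phi'=1-P_0+o(1)+O(r_\epsilon)$ in the operator norm of $V$. Also $R'=O(r_\epsilon)$ on $\Phi(\mathcal B)$. The mean value theorem gives \eqref{eq:lip}.

For $w=u_k$, the right side of \eqref{eq:coarse} equals $b(g(u_k)-f,v)$. Near $u$ we have $|R(w)-\lambda|\lesssim\|w-u\|_a^2$, and $\|e_k\|_a^2=\lambda b(e_k,u)\lesssim\|e_k\|_b$. Thus $\|c(u_k)\|_a\lesssim\|e_k\|_b$, the normalizing factor is $1+O(\|e_k\|_b)$, and \eqref{eq:consist} follows.
\end{proof}

Following an idea of \cite{HanXie}, we compare the method with an auxiliary sequence in which the source problems are solved exactly, on the same meshes:
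\[
\widehat u_0=u_H,\qquad\widehat u_{k+1}=P_{k+1}\mathcal Kg(\Phi(\widehat u_k)).
\]

\begin{lemma}\label{lem:aux}
If first $\epsilon$ and then $H$ are sufficiently small, then
\[
\|\widehat u_k-u_k\|_a+\|e_k\|_b\lesssim H^{1/6}Y_k,
\]
and $u_k$ and $\widehat u_k$ lie within distance $r_\epsilon/2$ of $u$.
\end{lemma}

\begin{proof}
Use the Aubin--Nitsche argument with \eqref{eq:SZ} and Lemma \ref{lem:reg}(i) for $r=\min\{p,4/3\}$. With Theorem \ref{thm:local} for $t=1$, it gives
\[
\|e_k\|_b\lesssim H^{1/6}\big|(\|\nabla e_k\|_T)_T\big|_q\lesssim H^{1/6}Y_k.
\]
Put $\xi_k=\|\widehat u_k-u_k\|_a$. As long as $\widehat u_k\in\mathcal B$, Lemma \ref{lem:phi} gives $\xi_{k+1}\lesssim\epsilon\xi_k+\|e_k\|_b$. Since $\Phi(u_H)=u_H=P_0\mathcal Kg(u_H)$, we also have $\xi_0\lesssim\epsilon\xi_0+\|e_0\|_b$. Each element is bisected a bounded number of times in one step, so $Y_k\lesssim Y_{k+1}$ by \eqref{eq:nondeg}. For small $\epsilon$, the bound on $\xi_k$ follows by induction. The iterates stay in the stated ball because $\|e_k\|_a+Y_k\lesssim H^\kappa$.
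\end{proof}

The following smoothing estimate replaces the hypothesis of \cite{BD}.

\begin{lemma}\label{lem:smooth}
Under the conditions of Theorem \ref{thm:equi} and Lemma \ref{lem:aux}, for $j<k\le n$ and $m\ge1$,
\[
\|S_k^m(\widehat u_k-\Phi(\widehat u_{k-1}))\|_a\le C_H\big(\delta_j+m^{-5\alpha/7}h_j^2/h_k\big).
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:phi} and \ref{lem:aux} and Theorem \ref{thm:equi},
\[
\widehat u_k-\Phi(\widehat u_{k-1})=(u_k-u_{k-1})+y,\qquad y\in V_k,\qquad\|y\|_a\lesssim Y_j\le C_H(h_j^{1+s}+\delta_j).
\]
Put $I=I_{\T_k}$. Since $\|h_{\T_k}^{-1}\|_{L^d}=h_k^{-1}$, local $L^2$ stability and H\"older's inequality give
\begin{equation}\label{eq:holder}
\|S_k^mIw\|_a\lesssim m^{-\alpha}h_k^{-1}\|w\|_{L^{2^*}}\qquad\forall w\in V.
\end{equation}
Apply Lemma \ref{lem:split} to $e_{k-1}$ and $e_k$ with $M=m^{\alpha/7}$, and let $w$ be the difference of the two functions obtained. Writing $u_k-u_{k-1}=I(e_{k-1}-e_k-w)+Iw$, we get
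\[
\|S_k^m(u_k-u_{k-1})\|_a\le C_H\big(\delta_j+M^{-5}h_j+m^{-\alpha}M^2h_j^2/h_k\big),
\]
which is of the required size.

Next we claim that $\|y\|_{L^{2^*}}\le C_Hh_k^{1-7s/5}\|y\|_a$. For $d=3$ the exponent is zero, and this is Sobolev's inequality. For $d=2$ the exponent is $-1/6$. The discrete Sobolev inequality has the factor $(1+|\log\min h_{\T_k}|)^{1/2}$, and by Lemma \ref{lem:afem},
\[
|\log\min h_{\T_k}|\le C_H(1+k)\le C_H(1+|\log h_k|).
\]
This proves the claim. By \eqref{eq:smoother} and \eqref{eq:holder},
\[
\|S_k^my\|_a\le C_H\min\{1,m^{-\alpha}h_k^{-7s/5}\}\|y\|_a\le C_H\big(\delta_j+m^{-5\alpha/7}h_k^{-s}h_j^{1+s}\big).
\]
Since $h_j\ge h_k$ and $s<1$, the proof is complete.
\end{proof}

We can now prove the error estimate for Algorithm \ref{alg:cascade}.

\begin{theorem}\label{thm:main}
Consider problem {\rm(E)} or {\rm(S)}. Assume \eqref{eq:smoother} and \eqref{eq:mk}, and let $0<\theta\le\theta_0$, with $\theta_0$ from Theorem \ref{thm:equi}. There is $H_0>0$, and for each $H\le H_0$ there is $\bar m_0$, both independent of $N$, such that the following holds. For $\bar m\ge\bar m_0$ and every $N>N_0$, Algorithm \ref{alg:cascade} stops with $N\le N_n\lesssim N$, and
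\[
\|u-u^n\|_a\le C_HN^{-1/d}.
\]
In case {\rm(E)}, also $|\lambda-\lambda^n|\le C_HN^{-2/d}$.
\end{theorem}

\begin{proof}
Put $d_k=\|\widetilde u^k-\widehat u_k\|_a$, so that $d_0=0$. If $\widetilde u^k\in\mathcal B$, then \eqref{eq:stab} and Lemmas \ref{lem:phi} and \ref{lem:aux} give
\begin{equation}\label{eq:pert3}
|\widetilde\eta_k-\eta_k|_2\le C_1\big(d_k+H^{1/6}Y_k\big),
\end{equation}
with $C_1\ge1$. If $\widetilde u^{k-1}\in\mathcal B$, then $v=P_k\mathcal Kg(u^{k-1})$ satisfies $\|v-\widehat u_k\|_a\lesssim\epsilon d_{k-1}$. By \eqref{eq:smoother} and \eqref{eq:lip},
\begin{align}
d_k&\le\|S_k^{m_k}(u^{k-1}-v)\|_a+\|v-\widehat u_k\|_a\notag\\
&\le(1+C_3\epsilon)d_{k-1}+\|S_k^{m_k}(\widehat u_k-\Phi(\widehat u_{k-1}))\|_a.\label{eq:rec}
\end{align}
The constants $C_1$ and $C_3$ do not depend on $\epsilon$ or $H$.

Put $\mu=5\zeta/7-1>0$. Since $\beta$ is independent of $H$, we can first choose $\epsilon$ as in Lemma \ref{lem:aux} and with $1+C_3\epsilon<\beta^\mu$. Next choose $H_0$ so small that all previous results apply and, by \eqref{eq:Geta},
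\[
C_1H^{1/6}Y_k\le\min\{c_1Y_k,\ \tfrac18\sqrt\theta\,|\eta_k|_2\}.
\]
Define
\[
\delta_0=0,\qquad\delta_k=\sigma h_*(h_*/h_k)^\mu\quad(k\ge1).
\]
On all levels $N_k\lesssim N$, and hence $h_*\lesssim h_k$. By \eqref{eq:lower}, we can fix $\sigma>0$, independently of $N$, such that $\delta_k\le\min\{r_\epsilon/2,\frac18\sqrt\theta\,|\eta_k|_2\}$.

We prove by induction that $C_1d_k\le\delta_k$. Suppose that this holds for $k<l$. Then $\widetilde u^k\in\mathcal B$ for $k<l$. By \eqref{eq:pert3}, conditions \eqref{eq:pert1} and \eqref{eq:pert2} hold with $n$ replaced by $l$.

Let $J\ge1$ be an integer. For $1\le k\le l$, apply Lemma \ref{lem:smooth} with the earlier level $j=\max\{k-J,0\}$. Lemma \ref{lem:afem}, the bound $N_{i+1}\lesssim N_i$ and \eqref{eq:mk} give
\[
\delta_j\le C_H\beta^{-\mu J}\delta_k,\qquad h_j\le C^Jh_k,\qquad m_k^{-5\alpha/7}h_k\le\bar m^{-5\alpha/7}\delta_k/\sigma.
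\]
Hence \eqref{eq:rec} becomes
\[
d_k\le(1+C_3\epsilon)d_{k-1}+C_H\,\omega\,\delta_k,\qquad\omega=\beta^{-\mu J}+C^{2J}\bar m^{-5\alpha/7}/\sigma.
\]
Since $\delta_k\le C_H\beta^{-\mu(l-k)}\delta_l$,
\[
d_l\le C_H\,\omega\,\delta_l\sum_{k=1}^l\big((1+C_3\epsilon)\beta^{-\mu}\big)^{l-k}\le C_H\,\omega\,\delta_l.
\]
The last constant is independent of $J$, $\bar m$, $l$ and $N$. Choose first $J$ and then $\bar m_0$ so large that $C_1C_H\omega\le1$. This closes the induction.

Every step adds an element, so the algorithm stops, with $N\le N_n\lesssim N$. Lemmas \ref{lem:phi}, \ref{lem:aux} and \ref{lem:afem}, together with \eqref{eq:Geta}, give
\[
\|u-u^n\|_a\lesssim d_n+Y_n+\|e_n\|_a\le C_Hh_n\le C_HN^{-1/d}.
\]
The eigenvalue estimate follows from $|R(u^n)-\lambda|\lesssim\|u-u^n\|_a^2$.
\end{proof}

Finally, we estimate the computational work. We count exact arithmetic operations. In case (S), we assume that the integrals over an element of $f^2$, and of $f$ times an affine function, cost $O(1)$ operations. Let $M_H$ bound the work for one problem in the coarse space.

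\begin{theorem}\label{thm:work}
Under the conditions of Theorem \ref{thm:main}, the total work of Algorithm \ref{alg:cascade}, including estimation, marking and refinement, is at most
\[
C_H\big(\bar mN+M_H\log N\big).
\]
For fixed parameters it is $O(N)$.
\end{theorem}

\begin{proof}
Assembly, estimation and refinement cost $O(N_k)$ on level $k$. So does the marking, because $\M_k$ can be found by selection without sorting \cite{PP}. The transfer to and from $V_0$ costs $O(N_k)$ if each element stores its ancestor in $\T_0$. By Lemma \ref{lem:afem}, $N_k\le C_H\beta^{-d(n-k)}N$, and hence $n\le C_H\log N$. Since $\zeta<\alpha d$,
\[
\sum_{k=1}^nm_kN_k\le\sum_{k=1}^nN_k+\bar mN\sum_{k=1}^n(N_k/N)^{1-\zeta/(\alpha d)}\le C_H\bar mN.\qedhere
\]
\end{proof}

For the conjugate gradient smoother we may take $\zeta=3/2$, in both dimensions and for every domain. For the damped Jacobi smoother, the theorems apply when $d=3$, with $7/5<\zeta<3/2$. These are the combinations of smoother and dimension for which \cite{BD,HanXie} give linear work on uniform meshes under full elliptic regularity.

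\section{Concluding remarks}

We have shown that the standard adaptive loop with linear elements retains its optimal accuracy at linear total cost when the solver is a cascade of smoothing steps. The result covers simple Dirichlet eigenvalues of the Laplacian, with a correction in a fixed coarse space, and source problems that satisfy \eqref{eq:fdoubling}. The refinement uses no information about corners or edges.

The thresholds for $\theta$, $H$ and $\bar m$ depend on the solution. They are not explicit, since Theorem \ref{thm:doubling} uses compactness, and we have not studied them numerically. With exact solves, optimal rates are now known for every $\theta<1$ \cite{DieningStorn}. Our proof needs a small $\theta$, and it uses that the largest indicators are the ones marked. It does not cover general loads in $L^2(\Omega)$, multiple eigenvalues, variable coefficients or elements of higher degree.

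\end{document}
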